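# NONSTATIONARY MULTISPLITTINGS WITH GENERAL WEIGHTING MATRICES: A THRESHOLD GOVERNED BY THE DISAGREEMENT OF THE SPLITTINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Migallón, Penadés, and Szyld showed that a multisplitting of a symmetric positive definite (s.p.d.) matrix converges with general weighting matrices once each local process reduces the whole error by a prescribed factor. For relaxation on a grid of mesh size $h$, this can take on the order of $h^{-2}$ local iterations. It is shown here that, for $P$-regular splittings of a symmetric positive definite or semidefinite matrix, $C\beta^2$ local iterations suffice, provided that the processors perform nearly equal numbers of them. The quantity $\beta$ measures how much the splittings differ on vectors of low energy, and $C$ depends on three explicit constants of the splittings. The order $\beta^2$ cannot be lowered. For SOR sweeps with a fixed common parameter and translation-invariant orderings, applied to a constant coefficient second order elliptic stencil, the resulting threshold is independent of the grid, the number of processors, and the weights.

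**Key words.** linear systems, parallel iterative methods, multisplitting, nonstationary, weighting matrices, $P$-regular splittings, semidefinite matrices

**AMS subject classifications.** 65F10, 65N22

## 1. Introduction

A multisplitting of a real matrix $A$, in the sense of O'Leary and White [12], consists of splittings $A=M_\ell-N_\ell$, $\ell=1,\dots,p$, with $M_\ell$ nonsingular, and of diagonal nonnegative weighting matrices $E_\ell$ whose sum is $I$. We study the following method for a consistent system $Ax=b$; see [2], [10].

ALGORITHM 1.1 (NONSTATIONARY MULTISPLITTING). *Choose $x_0$ and positive integers $s(\ell,k)$, the numbers of local iterations. For $k=1,2,\dots$, each processor $\ell$ computes*
$$y_{\ell,0}=x_{k-1},\qquad M_\ell y_{\ell,j}=N_\ell y_{\ell,j-1}+b,\quad j=1,\dots,s(\ell,k),$$
*and the results are combined into $x_k=\sum_{\ell=1}^pE_\ell\,y_{\ell,s(\ell,k)}$.*

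If $x_\star$ is a solution, the errors $e_k=x_k-x_\star$ satisfy
$$e_k=T_ke_{k-1},\qquad T_k=\sum_{\ell=1}^pE_\ell R_\ell^{s(\ell,k)},\qquad R_\ell=M_\ell^{-1}N_\ell. \tag{1.1}$$

General weights are well understood for $M$- and $H$-matrices; see, e.g., [2], [5]. For s.p.d. matrices, the early results need scalar weights [4], [12], specially structured splittings [17], or a modified method [3]. Migallón, Penadés, and Szyld [10, Theorem 2.1 and Corollary 2.3] removed these restrictions. They proved convergence, with factor $\theta<1$, when all $s(\ell,k)\ge\tilde s$ and
$$\|R_\ell^s\|_A\le\theta\Big/\sum_{j=1}^p\|E_j\|_A\qquad\text{for all } s\ge\tilde s,\ \ \ell=1,\dots,p. \tag{1.2}$$
Later work treats two-stage methods [1] and non-Hermitian matrices [15]. Other authors replace the given weights by a minimization step [8], [16].

Condition (1.2) asks each processor to solve the entire system to a fixed relative accuracy in every outer step. A sharper constant on its right-hand side would not change this. For a discretized elliptic operator and a pointwise relaxation, the required number of local iterations grows like the condition number.

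In this note we replace (1.2) by a condition under which $\|R_\ell^s\|_A$ may be arbitrarily close to one. The weights act only on the differences between the local results. We show that these differences become small, relative to the progress made, after about $\beta^2$ local iterations, where $\beta$ measures the disagreement of the splittings. The main theorem (section 2) also covers singular semidefinite matrices, which in [10] are treated only by a stationary two-stage method. In section 3 we obtain a small constant for a class of symmetric splittings, and we give two families for which the threshold is bounded however ill conditioned the matrix is. We know of no earlier bound of this kind for different splittings and arbitrary weights outside the theory of monotone and $H$-matrices. Section 4 shows that the order $\beta^2$ is optimal.

The gain requires a moderate $\beta$ and nearly equal numbers of local iterations. For unrestricted $s(\ell,k)\ge\tilde s$ our theorem still applies, but its threshold then involves a spectral gap, as does (1.2). In the nonsymmetric case our numerical constant is large.

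Several ideas used below come from elsewhere. Viewing relaxation as time stepping goes back to Garabedian [6]. The resolvent bounds are of Ritt type [11], [13], and the contour argument follows the pattern of error estimates for parabolic problems with nonsmooth data [14]. Agreement on vectors of low energy is akin to the row sum criterion for modified incomplete factorizations [7].

## 2. Convergence in terms of the disagreement

We write $B\preceq C$ if $C-B$ is symmetric positive semidefinite, and $\|v\|_B=(v^*Bv)^{1/2}$. In this section and the next, $A\ne O$ is symmetric positive semidefinite, $Ax=b$ is consistent, and the splittings are $P$-regular. This means that
$$Q_\ell=M_\ell^T+N_\ell=M_\ell+M_\ell^T-A$$
is positive definite, which is the classical condition for convergence of a single splitting [9].

Fix a *comparison splitting* $A=M-N$, with $M$ s.p.d. and $N\succeq O$. It is used only in the analysis. Choose constants $0<\alpha\le1$, $L\ge1$, $\nu\ge1$ and a positive diagonal matrix $D$ such that, for all $\ell$ and all $v\in\mathbb C^n$,
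$$\operatorname{Re}v^*M_\ell v\ge\alpha\|v\|_M^2,\qquad 2|v^*M_\ell v|\le L\,v^*Q_\ell v,\qquad D\preceq M\preceq\nu^2D. \tag{2.1}$$
Such constants always exist.

Let $\Delta_\ell=M_\ell-M$, and let $\mathcal L$ contain one index for each *distinct* matrix among $M_1,\dots,M_p$. For $t\ge1$, let $\beta(t)$ be the least nonnegative number such that
$$\sum_{\ell\in\mathcal L}\|\Delta_\ell v\|^2_{(A+M/t)^{-1}}\le\beta(t)^2\|v\|_M^2\qquad\text{for all } v. \tag{2.2}$$
The function $\beta(t)$ is nondecreasing, and we call $\beta=\lim_{t\to\infty}\beta(t)$ the *disagreement*. It is finite if and only if the range of each $\Delta_\ell$ lies in that of $A$, that is, $M_\ell^Tz=Mz$ for all $z\in\ker A$. In that case $\beta$ is given by (2.2) with the pseudoinverse $A^+$ in place of $(A+M/t)^{-1}$. In particular, $\beta<\infty$ whenever $A$ is s.p.d. None of these constants depends on the weights.

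The matrix $H=M^{-1}N$ is self-adjoint in the $M$-inner product, with eigenvalues in $[0,1]$. Let $q$ be its largest eigenvalue less than one, and put $G_s=I-H^s$, so that $G_1=M^{-1}A$. We shall often use
$$r^{s-m}-r^s\le\frac ms(1-r^s)\le1-r^m,\qquad 0\le r\le1,\quad 1\le m\le s. \tag{2.3}$$
These inequalities hold because the terms of $1+r+\dots+r^{s-1}$ are nonincreasing.

The proof of the main theorem rests on two lemmas. The first shows that it suffices for $T_k$ to be close to a power of $H$, relative to the displacement produced by that power.

LEMMA 2.1. *Let $0<\eta<1$, and let $s_k\ge\tilde s\ge1$ be integers. Suppose that, for all $k$ and all $x\in\mathbb R^n$,*
$$\|(T_k-H^{s_k})x\|_M\le\frac\eta2\sqrt{\frac{\tilde s}{s_k}}\;\|G_{s_k}x\|_M. \tag{2.4}$$
*Then Algorithm 1.1 converges to a solution of $Ax=b$ for every $x_0$, and*
$$\|e_k\|_A\le\sqrt{\tilde s}\;\theta_1\cdots\theta_k\,\|e_0\|_A,\qquad \theta_k^2=\eta+(1-\eta)q^{2s_k}. \tag{2.5}$$

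*Proof.* Let $V(x)=x^TMG_{\tilde s}x$. Expansion in $M$-orthonormal eigenvectors of $H$ gives
$$\|x\|_A^2\le V(x)\le\tilde s\|x\|_A^2,\qquad V(x)\le\|x\|_M^2,\qquad V(H^sx)\le q^{2s}V(x).$$
Fix $k$ and $x$. Put $s=s_k$, $w=(T_k-H^s)x$, and
$$W=V(x)-V(H^sx)=x^TMG_{\tilde s}G_{2s}x.$$
By (2.3), for $0\le r\le1$,
$$\frac{\tilde s}{s}(1-r^s)^2\le(1-r^{\tilde s})(1-r^{2s}),\qquad (1-r^{\tilde s})r^{2s}\le r^{2s-\tilde s}-r^{2s}\le\frac12(1-r^{2s}).$$
The first inequality and (2.4) give $\|w\|_M^2\le\eta^2W/4$. The second gives $\|G_{\tilde s}H^sx\|_M^2\le W/2$. Therefore
$$V(T_kx)=V(H^sx)+2w^TMG_{\tilde s}H^sx+V(w)\le V(H^sx)+\Big(\frac{\eta}{\sqrt2}+\frac{\eta^2}4\Big)W.$$
The coefficient of $W$ is at most $\eta$. Hence
$$V(T_kx)\le\eta V(x)+(1-\eta)V(H^sx)\le\theta_k^2V(x),$$
which proves (2.5). Moreover, $\theta_k^2\le\eta+(1-\eta)q^2<1$, and
$$\|x_k-x_{k-1}\|_M\le\tfrac32\|G_{s_k}e_{k-1}\|_M\le\tfrac32(1-q)^{-1/2}\|e_{k-1}\|_A.$$
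Thus $x_k$ converges. Its limit is a solution because $\|e_k\|_A\to0$. $\square$

The weights enter through two estimates. First, by (2.1), $\|F\|_M\le\nu$ for every diagonal $F$ with entries in $[0,1]$. Second, if $c_\ell\in\mathbb C$ and the vector $v_\ell$ depends only on the matrix $M_\ell$, then
$$\Big\|\sum_{\ell=1}^pc_\ell E_\ell v_\ell\Big\|_M\le\nu\max_\ell|c_\ell|\,\Big(\sum_{\ell\in\mathcal L}\|v_\ell\|_M^2\Big)^{1/2}. \tag{2.6}$$
Indeed, the $i$th entry of the vector on the left is a convex combination of the numbers $c_\ell(v_\ell)_i$. Its squared modulus is therefore at most $\max_\ell|c_\ell|^2\sum_{\ell\in\mathcal L}|(v_\ell)_i|^2$. Multiplying by $D_{ii}$, summing over $i$, and using (2.1), we obtain (2.6).

LEMMA 2.2. *Let $1\le s\le s(\ell)\le t$ be integers, $\ell=1,\dots,p$. Then, for all $x$,*
$$\Big\|\sum_{\ell=1}^pE_\ell\big(R_\ell^{s(\ell)}-H^{s(\ell)}\big)x\Big\|_M\le\frac{40L^{3/2}\nu\,\beta(t)}{\alpha\sqrt s}\,\|G_tx\|_M .$$

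*Proof.* For $1\le K\le L$, the set $\Sigma_K=\{r\in\mathbb C:|1-r|\le K(1-|r|)\}$ is convex and contains $[0,1]$. Given $\ell$ and $v\ne0$, put
$$m=v^*M_\ell v,\qquad a=v^*Av,\qquad r=1-a/m. \tag{2.7}$$
By (2.1),
$$1-|r|^2=\frac{a(2\operatorname{Re}m-a)}{|m|^2}=\frac{a\,v^*Q_\ell v}{|m|^2}\ge\frac2L|1-r|.$$
Since $1-|r|^2\le2(1-|r|)$, we have $r\in\Sigma_L$. Taking $v$ to be an eigenvector shows that the spectrum of $R_\ell$ lies in $\Sigma_L$.

Consider the closed curve $\Gamma$ given by
$$\zeta=\zeta(\phi)=\exp\Big(\frac1{2t}-\frac{|\phi|}{8L}+i\phi\Big),\qquad-\pi\le\phi\le\pi .$$
On it,
$$|\zeta-1|\ge2|\zeta|^{1/2}|\sin(\phi/2)|\ge\frac2\pi\exp(-\pi/16)\,|\phi|\ge\frac{|\phi|}2 .$$
Hence, for $r\in\Sigma_K$,
$$|\zeta-r|\ge|\zeta|-|r|\ge\frac1{2t}-\frac{|\phi|}{8L}+\frac{|1-r|}K,\qquad |\zeta-r|\ge\frac{|\phi|}2-|1-r|.$$
Adding $2K$ times the first bound to the second, and using $2K+1\le3K$, we get
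$$3K|\zeta-r|\ge\frac1t+\frac{|\phi|}4+|1-r|. \tag{2.8}$$
In particular, $\Gamma$ does not meet $\Sigma_L$. As it winds once around $0\in\Sigma_L$, it encloses the spectra of $H$ and of every $R_\ell$.

We have $R_\ell-H=M_\ell^{-1}\Delta_\ell G_1$. Cauchy's formula and the resolvent identity thus give
$$\sum_{\ell=1}^pE_\ell\big(R_\ell^{s(\ell)}-H^{s(\ell)}\big)x=\frac1{2\pi i}\int_\Gamma\sum_{\ell=1}^p\zeta^{s(\ell)}E_\ell v_\ell\,d\zeta, \tag{2.9}$$
where
$$v_\ell=\big((\zeta-1)M_\ell+A\big)^{-1}\Delta_\ell\psi,\qquad\psi=G_1(\zeta I-H)^{-1}x.$$

We first bound $\psi$. If $r=1-\lambda\in[0,1]$, then $r^t\le1/(1+t\lambda)$, and (2.8) with $K=1$ gives
$$\frac{\lambda}{|\zeta-r|}\le\frac{3t\lambda}{1+t\lambda}\le3(1-r^t).$$
Thus $\|\psi\|_M\le3\|G_tx\|_M$.

Next suppose that $v=v_\ell\neq0$, and use the notation (2.7). Then $v^*\Delta_\ell\psi=m(\zeta-r)$. By (2.8) with $K=L$ and by (2.1),
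$$\begin{aligned}3L\,|v^*\Delta_\ell\psi|&\ge|m|\Big(\frac1t+\frac{|\phi|}4\Big)+a\\&\ge\alpha\Big(\|v\|_{A+M/t}^2+\frac{|\phi|}4\|v\|_M^2\Big)\ge\alpha\sqrt{|\phi|}\,\|v\|_{A+M/t}\,\|v\|_M .\end{aligned}$$
On the other hand, $|v^*\Delta_\ell\psi|\le\|v\|_{A+M/t}\|\Delta_\ell\psi\|_{(A+M/t)^{-1}}$. It follows from (2.2) that, for $\phi\ne0$,
$$\Big(\sum_{\ell\in\mathcal L}\|v_\ell\|_M^2\Big)^{1/2}\le\frac{3L\beta(t)}{\alpha\sqrt{|\phi|}}\|\psi\|_M\le\frac{9L\beta(t)}{\alpha\sqrt{|\phi|}}\|G_tx\|_M .$$

Finally, $s\le s(\ell)+1\le2t$ implies
$$|\zeta|^{s(\ell)}|\zeta'(\phi)|\le\sqrt{65/64}\,\exp\Big(1-\frac{s|\phi|}{8L}\Big),$$
and
$$\int_{-\pi}^{\pi}|\phi|^{-1/2}\exp\Big(-\frac{s|\phi|}{8L}\Big)d\phi\le2\sqrt{\frac{8\pi L}{s}}.$$
Applying (2.6) under the integral in (2.9), we obtain the assertion with the constant $9\exp(1)\sqrt{65/(8\pi)}<40$. $\square$

To state the main result, set
$$s_k=\min_\ell s(\ell,k),\qquad t_k=\max_\ell s(\ell,k),\qquad\delta_k=\min\Big\{t_k-s_k,\ \frac1{1-q}\Big\}.$$

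THEOREM 2.3. *Let $A\neq O$ be symmetric positive semidefinite, let $Ax=b$ be consistent, and let the splittings $A=M_\ell-N_\ell$ be $P$-regular, with constants as in (2.1) and (2.2). Let $0<\eta<1$, and let $\tilde s$ be a positive integer. Suppose that, for every $k$,*
$$s_k\ge\tilde s\qquad\text{and}\qquad\frac{60L^{3/2}}\alpha\,\beta(t_k)+\frac{\delta_k}{\sqrt{s_k}}\le\frac{\eta\sqrt{\tilde s}}{2\nu}. \tag{2.10}$$
*Then, for all diagonal nonnegative weighting matrices with sum $I$ and every $x_0$, Algorithm 1.1 converges to a solution of $Ax=b$, and (2.5) holds.*

*Proof.* Fix $k$, and write $s,t,\delta$ for $s_k,t_k,\delta_k$. By (2.10), $\delta/s\le1/2$. For $j\ge s$, (2.3) gives
$$\|G_1H^jx\|_M\le q^{j-s}\|G_1H^sx\|_M\le\frac{q^{j-s}}s\|G_sx\|_M,$$
where $q^0=1$. Consequently,
$$\sum_{j=s}^{t-1}\|G_1H^jx\|_M\le\frac\delta s\|G_sx\|_M. \tag{2.11}$$
Since $G_t=G_s+\sum_{j=s}^{t-1}G_1H^j$, it follows that $\|G_tx\|_M\le\frac32\|G_sx\|_M$.

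Let $F_j$ be the sum of those $E_\ell$ for which $s(\ell,k)>j$. Then $\|F_j\|_M\le\nu$, and
$$T_k-H^s=\sum_{\ell=1}^pE_\ell\big(R_\ell^{s(\ell,k)}-H^{s(\ell,k)}\big)-\sum_{j=s}^{t-1}F_jG_1H^j .$$
Lemma 2.2 and (2.11) yield
$$\|(T_k-H^s)x\|_M\le\frac\nu{\sqrt s}\Big(\frac{60L^{3/2}}\alpha\beta(t)+\frac\delta{\sqrt s}\Big)\|G_sx\|_M .$$
By (2.10) this implies (2.4), and Lemma 2.1 applies. $\square$

The proof also allows the weights to change with $k$. Note that $1-\theta_k^2=(1-\eta)(1-q^{2s_k})$. Thus one outer step retains the fraction $1-\eta$ of the decrease guaranteed by $s_k$ sequential steps of the comparison splitting.

COROLLARY 2.4. *Let $A$, $b$, the splittings, and $\eta$ be as in Theorem 2.3. Assume that $\beta<\infty$ and that*
$$s(\ell,k)\ge\tilde s\ge L^3\Big(\frac{240\,\nu}{\alpha\eta}\Big)^2\beta^2\qquad\text{for all }\ell,k.$$
*Then the conclusions of Theorem 2.3 hold in each of the following cases:*

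(a) *$s(\ell,k)$ does not depend on $\ell$;*

(b) *$s(\ell,k)\le(1+\eta/(4\nu))\,\tilde s$ for all $\ell,k$;*

(c) *$\tilde s\ge4\nu/(\eta(1-q))$, with no further condition on $s(\ell,k)$.*

*Proof.* In each case $\delta_k\le\eta\tilde s/(4\nu)$. Hence each of the two summands in (2.10) is at most $\eta\sqrt{\tilde s}/(4\nu)$. $\square$

If $A$ is s.p.d., one may take $M=A$, so that $q=0$. Case (c) then recovers the conclusion of [10, Corollary 2.3] that any prescribed convergence factor is attained with sufficiently many local iterations. For singular $A$ with $\beta<\infty$, the same conclusion follows from (c) by taking $\eta$ small and $\tilde s$ large. In cases (a) and (b), the threshold involves neither $q$ nor the convergence rates of the splittings.

## 3. Symmetric splittings and SOR multisplittings

For symmetric splittings with $N_\ell\succeq O$, summation by parts can replace the contour integral. This gives a much smaller constant.

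THEOREM 3.1. *Let $A$, $b$, the splittings, and $\eta$ be as in Theorem 2.3. Assume also that each $M_\ell$ is symmetric, that $N_\ell\succeq O$, and that $\beta<\infty$. If*
$$s(\ell,k)=s_k\ge\tilde s\ge\frac{8\nu^2\beta^2}{\alpha\eta^2}\qquad\text{for all }\ell,k,$$
*then the conclusions of Theorem 2.3 hold.*

*Proof.* As $\beta<\infty$, we can write $\Delta_\ell=AY_\ell$, where $\sum_{\ell\in\mathcal L}\|Y_\ell v\|_A^2\le\beta^2\|v\|_M^2$ for all $v$. Then $R_\ell-H=(I-R_\ell)Y_\ell G_1$.

Fix $x$ and $s=s_k$, and put $w_\ell=(R_\ell^s-H^s)x$ and $g_m=(H^{s-m}-H^s)x$. By (2.3), $\|g_m\|_M\le(m/s)\|G_sx\|_M$. Telescoping and summation by parts give
$$\begin{aligned}w_\ell&=\sum_{m=1}^sR_\ell^{m-1}(I-R_\ell)Y_\ell(g_m-g_{m-1})\\&=R_\ell^{s-1}(I-R_\ell)Y_\ell g_s+\sum_{m=1}^{s-1}R_\ell^{m-1}(I-R_\ell)^2Y_\ell g_m .\end{aligned}$$

Expand in $M_\ell$-orthonormal eigenvectors of $R_\ell$. Consider one of them, with eigenvalue $r=1-\lambda\in[0,1]$, and let $c_m$ be the corresponding coordinate of $Y_\ell g_m$. This coordinate contributes $\lambda c_m^2$ to $\|Y_\ell g_m\|_A^2$. By the Cauchy–Schwarz inequality, the square of the corresponding coordinate of $w_\ell$ is at most
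$$\Big(s\lambda r^{2s-2}+\sum_{m=1}^{s-1}m^2\lambda^3r^{2m-2}\Big)\Big(\frac{\lambda c_s^2}s+\sum_{m=1}^{s-1}\frac{\lambda c_m^2}{m^2}\Big).$$
Since $m\lambda r^{m-1}\le1$ for all $m\geq1$, the first factor is at most
$$r^{s-1}+\sum_{m=1}^{s-1}m\lambda^2r^{m-1}=1-(s-1)\lambda r^{s-1}\le1.$$
Summing over the eigenvectors and over $\ell\in\mathcal L$, we find
$$\alpha\sum_{\ell\in\mathcal L}\|w_\ell\|_M^2\le\sum_{\ell\in\mathcal L}\|w_\ell\|_{M_\ell}^2\le\beta^2\Big(\frac{\|g_s\|_M^2}s+\sum_{m=1}^{s-1}\frac{\|g_m\|_M^2}{m^2}\Big)\le\frac{2\beta^2}s\|G_sx\|_M^2 .$$
By (2.6), $\|(T_k-H^s)x\|_M\le\nu\beta\sqrt{2/(\alpha s)}\,\|G_sx\|_M$. This implies (2.4), and Lemma 2.1 applies. $\square$

Our first application concerns splittings obtained, as in [12], by writing $A$ as a sum and adding a diagonal matrix to each term.

COROLLARY 3.2. *Let $A=A_1+\dots+A_p\ne O$, where each $A_\ell$ is symmetric positive semidefinite. Let $D\succeq A$ be a positive diagonal matrix, and let $M_\ell=A_\ell+D$. If $s(\ell,k)=s_k\ge9$ for all $\ell,k$, then Algorithm 1.1 converges to a solution of the consistent system $Ax=b$, for all weighting matrices and every $x_0$.*

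*Proof.* We have $N_\ell\succeq O$, so the splittings are $P$-regular. Take $M=D$ and $\alpha=\nu=1$. Then $\Delta_\ell=A_\ell$ and $|u^TA_\ell v|\le\|u\|_A\|v\|_{A_\ell}$ for all $u,v$. The left-hand side of (2.2) is therefore at most
$$\sum_\ell\|v\|_{A_\ell}^2=\|v\|_A^2\le\|v\|_D^2.$$
Thus $\beta\le1$, and Theorem 3.1 applies with $\tilde s=9$ and $\eta^2=8/9$. $\square$

For instance, $A_\ell$ may be the stiffness matrix of a subdomain, with $E_\ell$ supported on that subdomain. Then $M_\ell$ is diagonal elsewhere. With nine local iterations, processor $\ell$ needs only the unknowns within graph distance nine of its subdomain, however fine the mesh.

The second application has nonsymmetric splittings. By a *second order elliptic stencil* we mean a finitely supported real family $(a_g)_{g\in\mathbb Z^d}$, with $a_{-g}=a_g$ and $a_0=1$, whose symbol $a(\xi)=\sum_ga_g\cos(g\cdot\xi)$ satisfies
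$$a(0)=0,\qquad a(\xi)\ge c|\xi|^2\quad\text{on }[-\pi,\pi]^d$$
for some $c>0$. No sign condition is imposed. An example is the discrete Laplacian with coefficients proportional to $(1,-16,30,-16,1)$ in each direction, which does not give an $H$-matrix on large cubes.

COROLLARY 3.3. *Fix a second order elliptic stencil and $0<\omega<2$. There are constants $s_0$ and $c_0>0$, depending only on the stencil and on $\omega$, with the following property. Let $\Omega\subset\mathbb Z^d$ be finite and nonempty, and let $A=(a_{i-j})_{i,j\in\Omega}$. Let each $A=M_\ell-N_\ell$ be the SOR splitting with parameter $\omega$ for some translation-invariant total ordering $\prec_\ell$ of $\mathbb Z^d$. Suppose that $s(\ell,k)\ge\tilde s\ge s_0$, and that either $s(\ell,k)$ is independent of $\ell$, or $s(\ell,k)\le(1+c_0)\tilde s$ for all $\ell,k$. Then Algorithm 1.1 converges to the solution for every $p$, all weighting matrices, and every $x_0$.*

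*Proof.* Put $\mu=1/\omega-1/2>0$ and $M=A+\mu I$. The matrix $M_\ell$ is the restriction to $\Omega$ of the convolution with symbol
$$\frac1\omega+\sum_{g\succ_\ell0}a_g\exp(-ig\cdot\xi)=\mu+\frac{a(\xi)}2-i\sigma_\ell(\xi),\qquad\sigma_\ell(\xi)=\sum_{g\succ_\ell0}a_g\sin(g\cdot\xi).$$
Hence $Q_\ell=2\mu I$, and $\Delta_\ell$ has symbol $-a/2-i\sigma_\ell$. Since $|\sigma_\ell(\xi)|\le|\xi|\sum_g|a_g||g|$, there is a constant $C_0$, depending only on the stencil, such that
$$a\le C_0,\qquad a^2/4+\sigma_\ell^2\le C_0a.$$

Extend vectors by zero outside $\Omega$ and apply Parseval's identity. This shows that (2.1) holds with $\alpha=1/2$, $D=\mu I$, and $L=\nu^2=1+C_0/\mu$. It also gives
$$|u^*\Delta_\ell v|\le\sqrt{C_0}\,\|u\|_A\|v\|_2,$$
so that $\beta^2\le|\mathcal L|\,C_0/\mu$. Finally, $M_\ell$ is determined by which offsets of the stencil satisfy $g\succ_\ell0$. Thus $|\mathcal L|$ is bounded in terms of the stencil alone. Now apply Corollary 2.4(a) and (b) with $\eta=1/2$. $\square$

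To compare this with (1.2), let $v$ be a unit eigenvector of $A$ for its least eigenvalue $\lambda$. Then $Hv=qv$, with $1-q^s\le s\lambda/\mu$. Lemma 2.2, applied to a single splitting with $t=s$, gives $\|(R_\ell^s-H^s)v\|_A\le C_1\sqrt s\,\lambda$, where $C_1$ does not depend on $\Omega$. Since $\|v\|_A=\sqrt\lambda$,
$$\|R_\ell^s\|_A\ge1-s\lambda/\mu-C_1\sqrt{s\lambda}.$$
If two of the weighting matrices have a diagonal entry equal to one, (1.2) requires $\|R_\ell^{\tilde s}\|_A<1/2$. On a cube with $1/h$ points per side we have $\lambda=O(h^2)$. Condition (1.2) therefore needs at least a constant times $h^{-2}$ local iterations, whereas $s_0$ does not depend on $h$.

## 4. Sharpness and singular systems

We now show that a threshold of order $\beta^2$ cannot be avoided, and that the hypothesis $\beta<\infty$ cannot simply be omitted.

THEOREM 4.1. *For every $0\le\varepsilon\le1/8$ there is a multisplitting with $n=p=2$, symmetric $P$-regular splittings, $N_\ell\succeq O$, and constants*
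$$\alpha=1/10,\qquad L=2,\qquad\nu^2=5,\qquad\beta^2=8/(5\varepsilon),$$
*such that Algorithm 1.1 with $s(\ell,k)=s$ diverges for some $x_0$ whenever $s<\beta^2/4$. For $\varepsilon>0$ the matrix $A$ is s.p.d. For $\varepsilon=0$ it is semidefinite, $\beta=\infty$, and divergence occurs for every $s$.*

*Proof.* Let $z=(1,1)^T/\sqrt2$, $y=(1,-1)^T/\sqrt2$, and $u_\ell=z\pm2y$, with the upper sign for $\ell=1$. Set
$$A=\varepsilon zz^T+yy^T,\qquad M_\ell=A+u_\ell u_\ell^T,\qquad M=(1+\varepsilon)zz^T+5yy^T,$$
and let $E_1=\operatorname{diag}(1,0)$ and $E_2=\operatorname{diag}(0,1)$. Then $\Delta_\ell=\pm2(zy^T+yz^T)$. We have $|v^*\Delta_\ell v|\le(2/\sqrt5)\|v\|_M^2$, $Q_\ell\succeq M_\ell$, and $I\preceq M\preceq5I$. This gives the stated $\alpha$, $L$, and $\nu$.

If $\varepsilon>0$ and $v=v_1z+v_2y$, then
$$\sum_\ell\|\Delta_\ell v\|_{A^{-1}}^2=8v_1^2+8v_2^2/\varepsilon,$$
whence $\beta^2=8/(5\varepsilon)$. If $\varepsilon=0$, then $Az=0$ and $\Delta_\ell^Tz\ne0$, so $\beta=\infty$.

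The matrix $R_\ell=(z\pm2\varepsilon y)u_\ell^T/(1+5\varepsilon)$ has rank one and trace $\varrho=(1+4\varepsilon)/(1+5\varepsilon)\ge1-\varepsilon$. Therefore
$$R_\ell^sy=\varrho^s\,\frac{\pm2z+4\varepsilon y}{1+4\varepsilon}.$$
As $(E_1-E_2)z=y$, we obtain
$$T_ky=\varrho^s\,\frac{2+4\varepsilon}{1+4\varepsilon}\,y .$$
This eigenvalue is at least $\frac53(1-s\varepsilon)$. It exceeds one when $s\varepsilon<2/5$, that is, when $s<\beta^2/4$. $\square$

For $\varepsilon>0$, Theorem 3.1 gives convergence in this example as soon as $s>400\beta^2$. One may also append a decoupled unknown, with an arbitrarily small positive entry in $A$ and the entry one in $M$, $M_1$, and $M_2$. This makes the condition number arbitrarily large and changes neither bound. In this family, then, the number of local iterations required is of order $\beta^2$, whatever the condition number.

We close with an elementary criterion that decides whether any threshold exists when $\beta=\infty$. It needs no symmetry. Suppose that the limits $P_\ell=\lim_{s\to\infty}R_\ell^s$ exist. The matrices $T_k$ and $T_\infty=\sum_\ell E_\ell P_\ell$ fix every vector of $\ker A$, and so they act on $\mathbb C^n/\ker A$. Let $\rho_\infty$ be the spectral radius of $T_\infty$ on this quotient. In the setting of [10, Theorem 2.1], $P_\ell=O$ and $\rho_\infty=0$.

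PROPOSITION 4.2. *Let $A\ne O$ be a real square matrix, let $Ax=b$ be consistent, and suppose that the limits $P_\ell$ exist. Then $\rho_\infty<1$ if and only if there is an $\tilde s$ such that Algorithm 1.1 converges to a solution for every $x_0$ and every sequence $s(\ell,k)\ge\tilde s$.*

*Proof.* If $\rho_\infty<\theta<1$, choose a norm on the quotient in which $\|T_\infty\|<\theta$. For large $\tilde s$ we have $\|T_k\|\le\theta$ for all $k$, so the distance from $e_k$ to $\ker A$ decays geometrically. The matrices $T_k-I$ are uniformly bounded and vanish on $\ker A$. Hence $x_k-x_{k-1}=(T_k-I)e_{k-1}$ also decays geometrically, and $x_k$ tends to a solution.

If $\rho_\infty\ge1$, there is a vector $u\ne0$, orthogonal to $\ker A$, with $u^*T_\infty=\tau u^*$ and $|\tau|\ge1$. Take a real $e_0$ with $|u^*e_0|=2$. Given any $\tilde s$, choose successively $s(\ell,k)\ge\tilde s$ so large that $|u^*(T_k-T_\infty)e_{k-1}|\le2^{-k}$. Then $|u^*e_k|\ge|u^*e_{k-1}|-2^{-k}$, and so $|u^*e_k|\ge1$ for all $k$. Thus $x_k$ does not tend to a solution. $\square$
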